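# Sparsity Is Generic: The Smoothed Sample Complexity of Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, group distributionally robust optimization (GDRO) with $K$ groups needs order $K/\epsilon^2$ samples. Nguyen, Mehta and Guzmán beat this rate by assuming that only a few groups are nearly worst at every hypothesis. We ask how much sparsity a typical instance has when none is assumed, and we determine the resulting sample complexity up to logarithmic factors. We require only that the groups are independent and that the risks of each *fixed* hypothesis are anti-concentrated.

If the risks of an arbitrary instance are shifted by truncated Gaussian noise of size $s$, then $\tilde O(D^2G^2/(s^2\epsilon^2)+K/s^2)$ samples suffice in any dimension. Here $D$ bounds the hypotheses and $G$ is the Lipschitz constant. If the risks merely have bounded densities, the number of groups enters the leading term as $K^{2/3}$, and this exponent is tight.

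The main step is a dimension-free theorem showing that sparsity appears at hypotheses whose optimality gap is exponentially small. It need not appear at the optimum: we give an instance in which all groups tie at every minimizer, whatever the shifts.

## 1 Introduction

A model that serves several populations is often judged by the population it serves worst. GDRO formalizes this criterion [15]. Given a convex set $\Theta\subset\mathbb R^n$ and sampling access to $K$ distributions with risks $R_1,\dots,R_K$, the learner minimizes $\max_iR_i(\theta)$. The minimax number of samples needed to reach optimality gap $\epsilon$ is $\tilde\Theta((D^2G^2+K)/\epsilon^2)$ [16, 18].

The instances that force the term $K/\epsilon^2$ are finely balanced, with all groups nearly tied. Nguyen, Mehta and Guzmán [13] argued that such ties are unusual and introduced $(\lambda,\beta)$-sparsity. This condition says that at every $\theta$, a gap of $\lambda$ separates a top set of at most $\beta$ groups from the rest. Under it, they replaced $K$ by $\beta$ in the leading term. Their experiments found sparsity around the optimum of a real problem.

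The premise of that work has no theoretical support so far, and there is reason to doubt it. A fixed hypothesis will usually have few nearly worst groups. However, the learner does not evaluate a fixed hypothesis. It minimizes a maximum, and doing so creates ties. With $n$ parameters it can tie $n+1$ groups, and modern models have $n\gg K$. We therefore ask:

*Is a typical GDRO instance sparse where it matters, and what is its sample complexity?*

### 1.1 Contributions and Techniques

We answer both questions in a smoothed model. An adversary chooses a separate prior for each group, and the groups are drawn independently. The priors are *$(\sigma,\kappa)$-spread* (Definition 2.2), an anti-concentration condition on one fixed hypothesis at a time. Gaussian shifts correspond to $\kappa=1$ and bounded densities to $\kappa=K$. The effective number of groups turns out to be

$$\beta_\star=\min\Big\{K,\ n,\ \Big(\frac{DG}{\sigma}\Big)^2+\Big(\frac{\kappa DG}{\sigma}\Big)^{2/3}\Big\}.\tag{1}$$

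**Table 1.** Sample complexity for $n\ge D^2G^2$ and $\epsilon$ below the noise scale. The last three rows are new and are attained by one algorithm, which knows nothing about the priors.

| Instances | Sample complexity |
|---|---|
| Worst case [16, 18] | $\tilde\Theta\big(\frac{D^2G^2+K}{\epsilon^2}\big)$ |
| Assumed $(\lambda,\beta)$-sparse [13] | $\tilde O\big(\frac{D^2G^2+\beta}{\epsilon^2}+\frac{Kn}{\lambda^2}\big)$ |
| $(\sigma,\kappa)$-spread (Theorems 4.2, 4.3) | $\tilde\Theta\big(\frac{D^2G^2+\beta_\star}{\epsilon^2}+\frac{\kappa}{\sigma\epsilon}+\frac K{\sigma^2}\big)$ |
| Risk densities at most $\phi$ | $\tilde\Theta\big(\frac{D^2G^2+\min\{K,n,(\phi DGK)^{2/3}\}}{\epsilon^2}+\frac{\phi K}{\epsilon}\big)$ |
| Gaussian shifts of size $s$ | $\tilde O\big(\frac{D^2G^2+\min\{K,n,D^2G^2/s^2\}}{\epsilon^2}+\frac K{s^2}\big)$ |

In low dimension, a covering argument shows that the condition of [13] holds with high probability (Proposition 3.1). In high dimension it can fail, even at the optimum (Proposition 3.2).

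Our central result, Theorem 3.4, shows that a sparse *near-optimal* hypothesis exists in every dimension. The number of nearly worst groups at this hypothesis depends only polylogarithmically on its optimality gap. The proof reveals the groups one at a time and bounds the prior mass that the search has examined. A geometrically weighted average then turns several coarse solutions into one very accurate solution.

We give a two-player algorithm that profits from such a hypothesis without having to locate it (Lemma 4.1). Finally, we prove that every term of the resulting bound is necessary (Theorem 4.3).

### 1.2 Related Works

Game-based methods and minimax bounds for GDRO were developed in [12, 15, 8, 16, 18]. The closest work is [13]. Gap-dependent guarantees are also known for finite decision sets [9] and for noisy matrix games [11, 10]. Gladin et al. [7] exploit a different structural condition on a finite maximum. These works express their bounds through properties of the instance. We prove that a suitable property holds for typical instances.

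Smoothed analysis is due to Spielman and Teng [17]. Beier and Vöcking [3] showed that bounded densities create gaps in discrete optimization. Constraint generation and the scenario approach bound the number of relevant constraints by the dimension [5, 4]. The no-dimension Helly theorem [1] gives order $1/\eta^2$ constraints at accuracy $\eta$. Theorem 3.4(ii) is a smoothed version that is polylogarithmic in $1/\eta$. The minimum-norm potential in its proof is standard in this literature.

Our max-player builds on decoupled exploration [2]. The exponent $2/3$ and the matching exploration rule come from Rouyer and Seldin [14]. Its analysis uses the self-bounding technique [19], which Ito et al. [10] applied to games.

## 2 Problem Setup

Let $\Theta\subset\mathbb R^n$ be compact and convex, and let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a loss.

**Assumption 2.1.** Every $\theta\in\Theta$ has $\|\theta\|_2\le D$, and every $\ell(\cdot,z)$ is convex and $G$-Lipschitz. We take $DG\ge1$ and $K\ge2$.

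Group $i$ has distribution $\mathcal P_i$ and risk $R_i(\theta)=\mathbb E_{z\sim\mathcal P_i}\ell(\theta,z)$. We write $R(\theta)$ for the vector of risks and set
$$\mathcal L(\theta)=\max_iR_i(\theta),\qquad \mathcal L^*=\mathcal L(\theta^*)=\min_\theta\mathcal L(\theta).$$
The learner adaptively requests samples from groups of its choice. It must return an $\epsilon$-optimal $\bar\theta$, meaning that $\mathcal L(\bar\theta)\le\mathcal L^*+\epsilon$.

Throughout, $\epsilon,\delta\in(0,1)$. The notation $\tilde O$ hides polylogarithmic factors in $K,DG,1/\sigma,1/\epsilon,1/\delta$, and none in $n$.

### 2.1 $(\sigma,\kappa)$-Spread Priors

The distributions $\mathcal P_1,\dots,\mathcal P_K$ are drawn independently, once, before learning starts. The learner is evaluated on the realized instance. Thus each $R_i$ is a random continuous function on $\Theta$, and we denote its law by $\Pi_i$. Let
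$$\mu_\theta(v)=\sum_{i=1}^K\Pr(R_i(\theta)>v)$$
be the expected number of groups above level $v$ at a fixed $\theta$.

**Definition 2.2.** Let $\sigma\in(0,1]$ and $\kappa\in[1,K]$. The prior is *$(\sigma,\kappa)$-spread* if, for all $\theta\in\Theta$, $v\in\mathbb R$ and $\lambda\ge0$,
$$\kappa+\mu_\theta(v-\lambda)\le e^{\lambda/\sigma}\big(\kappa+\mu_\theta(v)\big).$$

It suffices that each $R_i(\theta)$ has a density $f$ satisfying
$$f(v)\le\big(\Pr(R_i(\theta)>v)+\kappa/K\big)/\sigma,\tag{2}$$
because summing over $i$ gives $-\mu_\theta'\le(\mu_\theta+\kappa)/\sigma$.

**Bounded densities.** If every $R_i(\theta)$ has density at most $\phi$, then (2) holds with $(\sigma,\kappa)=(1/\phi,K)$. The randomness may change the whole shape of $R_i$.

**Gaussian shifts.** Let $R_i=f_i+b_i$, where the $f_i$ are arbitrary fixed risks and the resulting losses lie in $[0,1]$. Let $b_i\sim N(0,s^2)$, conditioned on $|b_i|\le\zeta s$ with $\zeta=\sqrt{2\ln(2K)}$. The standard normal density satisfies
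$$\varphi(x)-\varphi(\zeta)=\int_x^\zeta u\varphi(u)\,du\le\zeta\int_x^\zeta\varphi(u)\,du.$$
Since $\varphi(\zeta)\le1/(4K)$, condition (2) holds with $(\sigma,\kappa)=(s/\zeta,1)$.

For an arbitrary prior, define the *crowding modulus*
$$\omega(\lambda,\beta)=\sup\{\mu_\theta(v-\lambda)-\mu_\theta(v):\ \theta\in\Theta,\ v\in\mathbb R,\ \mu_\theta(v)\le\beta\}.$$
A spread prior satisfies
$$\omega(\lambda,\beta)\le2\lambda(\kappa+\beta)/\sigma\qquad\text{for }\lambda\le\sigma.\tag{3}$$

## 3 Sparsity of a Typical Instance

Proofs for this section are in Appendix A.

### 3.1 Uniform Sparsity and Its Failure

**Proposition 3.1.** Let the prior be $(\sigma,\kappa)$-spread and let $0<\lambda\le\sigma/4$. Put $\Gamma_n=n\ln\frac{3DG}\lambda+\ln\frac2{\lambda\delta}$. With probability at least $1-\delta$, every $\theta$ has at most $\beta=7\Gamma_n+16\kappa\lambda/\sigma$ groups with $R_i(\theta)>\mathcal L(\theta)-\lambda$.

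If $\beta<K$, two consecutive risks among the top $\lfloor\beta\rfloor+1$ then differ by at least $\lambda/\beta$. So the instance is $(\lambda/\beta,\beta)$-sparse in the sense of [13]. This justifies their assumption when $n\ll K$. The restriction on $n$ cannot be dropped.

**Proposition 3.2.** For every $K$ there are a set $\Theta$ with $D=1$ and convex $1$-Lipschitz functions $f_1,\dots,f_K:\Theta\to[0,3/4]$ with the following property. For *every* $b\in[0,1/4]^K$, all $K$ risks $f_i+b_i$ are equal at *every* minimizer of their maximum.

On this instance, no distribution of small shifts creates a gap, globally or at $\theta^*$. Bounds based on such gaps give only $K/\epsilon^2$.

### 3.2 Dimension-Free Sparsity at Near-Optimal Hypotheses

**Definition 3.3.** An instance is *$(\lambda,\beta)$-sparse at accuracy $\eta$* if some $\theta$ has $\mathcal L(\theta)\le\mathcal L^*+\eta$ and at most $\beta$ groups with $R_i(\theta)>\mathcal L^*+\eta-\lambda$.

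The interesting regime is $\eta\ll\lambda$. The next theorem holds for all independent groups, whether or not the prior is spread.

**Theorem 3.4.** Let $\lambda,\eta\in(0,1]$, $m=\lceil\log_2(4/\eta)\rceil$ and $\Gamma=\ln\frac8{\eta\delta}$. Suppose that
$$\beta\ \ge\ 14\,\frac{D^2G^2}{\lambda^2}+7m\,\omega(3\lambda,\beta)+30\,\Gamma.\tag{4}$$
Then, with probability at least $1-\delta$:

(i) the instance is $(\lambda,\beta)$-sparse at accuracy $\eta$;

(ii) some set $E$ of at most $\beta$ groups satisfies $\min_\theta\max_{i\in E}R_i(\theta)\ge\mathcal L^*-\eta$.

For a $(\sigma,\kappa)$-spread prior and $\lambda\le\sigma/(84m)$, condition (4) holds with
$$\beta=28\,D^2G^2/\lambda^2+84\,m\kappa\lambda/\sigma+60\,\Gamma.\tag{5}$$

Balancing the first two terms of (5) produces the exponent $2/3$ in (1). The proof studies the following procedure, which is used only in the analysis.

> **Procedure 1: `Expose`$(v)$.** Start with $E=\emptyset$. Repeat until $m$ checkpoints have been processed.
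>
> 1. Let $C_E=\{\theta\in\Theta:R_i(\theta)\le v\text{ for all }i\in E\}$. If $C_E=\emptyset$, halt. Otherwise let $x$ be its point of minimum norm.
> 2. Test the groups $i\notin E$ in order for $R_i(x)>v+\lambda$. At the first success, add $i$ to $E$ and return to step 1.
> 3. If there was no success, record $x$ as a *checkpoint*. Test each $i\notin E$ for $R_i(x)>v-2\lambda$, and add every success to $E$.

A checkpoint can exceed the level $v$ by as much as $\lambda$. However, each group exceeds it at most once, and that group had slack $2\lambda$ at the preceding checkpoint. Weights that double from one checkpoint to the next therefore cancel every excess except the first.

The difficulty is to bound $|E|$, because the checkpoints depend on the groups revealed so far. A union bound over the revealed set loses at least a constant factor per checkpoint, hence a power of $1/\eta$ overall. We instead track the prior mass of all the tests, which incurs the constant only once.

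### 3.3 From Sparsity to Slack

Our algorithm pays for each group according to its slack at the most favorable near-optimal hypothesis. Define
$$H_\epsilon=\min_{\theta:\ \mathcal L(\theta)<\mathcal L^*+\epsilon}\ \sum_{i=1}^K\frac1{(\mathcal L^*+\epsilon-R_i(\theta))^2}.$$

**Corollary 3.5.** Under a $(\sigma,\kappa)$-spread prior, with probability at least $1-\delta$,
$$H_\epsilon=\tilde O\Big(\frac{\beta_\star}{\epsilon^2}+\frac\kappa{\sigma\epsilon}+\frac K{\sigma^2}\Big).$$

## 4 A Two-Player Game That Adapts to Slack

The sparse hypotheses of Section 3 are unknown, and the learner's iterates need not be sparse. We therefore cannot put groups to sleep as in [13]. Proofs for this section are in Appendix B.

### 4.1 The Algorithm

For $g\in\mathbb R^K$ and $a>0$, let $M_a(g)$ be the unique $\nu>\max_ig_i$ with $\sum_ia^2/(\nu-g_i)^2=1$. With this $\nu$, define
$$p_i=\frac{a^2}{(\nu-g_i)^2},\qquad Q=\Big(\sum_ip_i^{3/2}\Big)^{-1},\qquad q_i=Q\,p_i^{3/2}.\tag{6}$$
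Both $p$ and $q$ are probability vectors, and $1\le Q\le\sqrt K$. The min-player trains on $q$, while the max-player explores with $p$.

Set $J=\lceil\log_2(K+1)\rceil$ and $\Lambda=\ln\frac{16J(K+3)}{\epsilon\delta}$.

> **Algorithm 2: `Slack-GDRO`.** Start with $T=\lceil K\Lambda+4D^2G^2/\epsilon^2\rceil$.
>
> 1. Set $\rho=\sqrt{\Lambda/T}$, $a=5\rho T$, $a_t=a(1+3t/T)$ and $\pi=\mathbf 1/K$.
> 2. For each phase $j=1,\dots,J$:
>    - Set $g_{0,i}=-a/\sqrt{\pi_i}$, and let $\theta_1$ be the point of minimum norm in $\Theta$.
>    - For $t=1,\dots,T$:
>      - Compute $(p_t,Q_t,q_t)$ from $(g_{t-1},a_t)$ by (6).
>      - Draw $i_t\sim q_t$ and $z_t\sim\mathcal P_{i_t}$. Set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\frac D{G\sqrt T}\nabla\ell(\theta_t,z_t)\big)$.
>      - Draw $I\sim r_t=(p_t+\pi+\mathbf 1/K)/3$ and $z'\sim\mathcal P_I$. Set $\hat h_t=\frac{1-\ell(\theta_t,z')}{r_{t,I}}e_I$ and $g_t=g_{t-1}+\mathbf 1-\hat h_t$.
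>    - Replace $\pi$ by the vector $p$ computed from $(g_T,4a)$.
> 3. Let $\bar\theta,\bar q,\bar Q$ be the averages of $\theta_t,q_t,Q_t$, where each round of phase $j$ has weight $\frac{2^{j-1}}{(2^J-1)T}$.
> 4. If $\mathcal E:=35\rho\bar Q+DG/\sqrt T\le\epsilon$, return $\bar\theta$. Otherwise double $T$ and go to step 1.

**Lemma 4.1.** On every fixed instance, with probability at least $1-\delta$, `Slack-GDRO` returns an $\epsilon$-optimal hypothesis after $O\big((D^2G^2/\epsilon^2+\Lambda H_\epsilon)\ln K\big)$ samples.

### 4.2 The Smoothed Sample Complexity

Combining Lemma 4.1 with Corollary 3.5 gives the main upper bound.

**Theorem 4.2.** Let the instance be drawn from a $(\sigma,\kappa)$-spread prior. With probability at least $1-2\delta$, `Slack-GDRO` returns an $\epsilon$-optimal hypothesis using
$$\tilde O\Big(\frac{D^2G^2+\beta_\star}{\epsilon^2}+\frac\kappa{\sigma\epsilon}+\frac K{\sigma^2}\Big)$$
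samples.

The algorithm does not use $\sigma$ or $\kappa$, and it remains correct when the prior is not spread. The bound is optimal in the following sense.

**Theorem 4.3.** There is a universal constant $c>0$ such that the following holds whenever $\sigma\ln(1+K/\kappa)\le c$ and $\epsilon\le c\sigma$. Suppose that, for every problem with parameters $(K,n,D,G)$ and every prior satisfying (2), a learner returns an $\epsilon$-optimal hypothesis within $N$ samples with probability at least $0.99$. Then
$$N\ge\frac c{\ln^2K}\Big(\frac{\min\{n,D^2G^2\}+\beta_\star}{\epsilon^2}+\frac\kappa{\sigma\epsilon}+\frac K{\sigma^2}\Big).$$

The condition on $\sigma$ loses only a constant: since risks lie in $[0,1]$, every spread prior has $\sigma\ln(1+K/\kappa)\le1$. For $\kappa=K$, condition (2) bounds all densities by $2/\sigma$, which gives the lower bound in the fourth row of Table 1.

**Remark 4.4.** The two theorems match when $n\ge D^2G^2$. For smaller $n$, let the min-player play the mean of Hedge on an $\epsilon/(4G)$-net of $\Theta$. Its average regret is $\tilde O(\sqrt{n/T})+\epsilon/4$. Use this in place of $DG/\sqrt T$ in $\mathcal E$, and start from a $T\ge K\Lambda$ that makes it at most $\epsilon/2$. The same proof replaces $D^2G^2/\epsilon^2$ by $\tilde O(n/\epsilon^2)$, so the bounds match for every $n$.

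## 5 Conclusion and Future Work

Independent noise in the groups removes the worst-case cost $K/\epsilon^2$, even when the model has enough parameters to tie every group. The number of groups is replaced by $\beta_\star$, and the sparsity responsible for this is found at near-optimal hypotheses.

We have not optimized logarithmic factors. Proposition 3.2 shows that Theorem 3.4(i) cannot hold at $\eta=0$, and the exact dependence on $\ln(1/\eta)$ is open. Extensions to weakly dependent groups and to VC classes are also open.

## Appendix A: Proofs for Section 3

**Lemma A.1.** Let $X_t\in\{0,1\}$ be adapted, with conditional means $h_t$, and let $\Gamma>0$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-\Gamma}$:
$$\sum h_t\le2\sum X_t+2\Gamma,\qquad\qquad\sum X_t\le2\sum h_t+\Gamma.$$

*Proof.* Conditionally, $\mathbb Ee^{-X_t}\le e^{-h_t/2}$ and $\mathbb Ee^{X_t}\le e^{2h_t}$. Apply the maximal inequality to the nonnegative supermartingales $\exp\sum(h_t/2-X_t)$ and $\exp\sum(X_t-2h_t)$. ∎

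### A.1 Proof of Proposition 3.1

Let $x$ range over a $(\lambda/G)$-net of $\Theta$ of size at most $(3DG/\lambda)^n$. Let $v$ range over the multiples of $\lambda$ in $[0,1+\lambda]$, of which there are at most $2/\lambda$. For each pair there are two cases.

- If $\mu_x(v)>\Gamma_n$, independence gives $\Pr(\mathcal L(x)\le v)\le e^{-\Gamma_n}$.
- Otherwise (3) gives $\mu_x(v-4\lambda)\le3\Gamma_n+8\kappa\lambda/\sigma$. By Lemma A.1, more than $\beta$ groups have $R_i(x)>v-4\lambda$ with probability at most $e^{-\Gamma_n}$.

With probability at least $1-\delta$, none of these events occurs. Given $\theta$, take the nearest $x$ and the level $v\in[\mathcal L(x),\mathcal L(x)+\lambda)$. This pair must be in the second case. Finally, $R_i(\theta)>\mathcal L(\theta)-\lambda$ implies $R_i(x)>\mathcal L(x)-3\lambda>v-4\lambda$. ∎

### A.2 Proof of Proposition 3.2

Index the coordinates by the nonempty sets $A\subseteq[K]$. Let $\Theta=\{\theta\ge0:\|\theta\|_2\le1\}$ and $\tau=2^{-K}/40$. Define
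$$N_i(\theta)=\Big(\sum_{A\ni i}\theta_A^2\Big)^{1/2},\qquad V(\theta)=\sum_A\tau^{K+1-|A|}\theta_A,\qquad f_i=\frac18+\frac{N_i-V}2.$$
The linear function $V$ is $\frac1{40}$-Lipschitz with values in $[0,\frac1{40}]$. So each $f_i$ is convex and $1$-Lipschitz, with values in $[0,3/4]$.

Fix $b$ and a minimizer $\theta$. Comparison with the origin gives $N_i(\theta)\le\frac12+\frac1{40}$ for all $i$.

Call $A$ *large* if $\theta_A\ge5\tau$. Suppose that $A$ and $B$ are large and neither contains the other. Decrease $\theta_A^2$ and $\theta_B^2$ by $25\tau^2$ each, and increase $\theta_{A\cup B}^2$ by $25\tau^2$. Neither $\|\theta\|$ nor any $N_i$ increases. The coordinate $\theta_{A\cup B}$ gains at least $12.5\tau^2$, while $\theta_A$ and $\theta_B$ each lose at most $5\tau$. So $V$ increases by at least
$$\tau^{K+1-|A\cup B|}(12.5\tau^2-10\tau^2)>0,$$
which contradicts optimality.

The large sets therefore form a chain, so some $i$ belongs to all of them. Hence $\|\theta\|^2\le N_i(\theta)^2+25\cdot2^K\tau^2<1$.

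Now suppose that some group $j$ is strictly below the maximum. A small increase of $\theta_{\{j\}}$ is feasible and keeps $j$ below the maximum. It strictly lowers every other risk, which again contradicts optimality. ∎

### A.3 Proof of Theorem 3.4

Fix $v$ and run `Expose`$(v)$. It terminates, since each pass adds a group or records a checkpoint.

**Step 2 succeeds rarely.** Let $x,x'$ be consecutive points chosen in step 1. The convex sets $C_E$ decrease, so $\langle x,x'-x\rangle\ge0$. Therefore
$$\|x'\|^2\ge\|x\|^2+\|x'-x\|^2.$$
If step 2 added $i$ at $x$, then $R_i(x)>v+\lambda$ and $R_i(x')\le v$, so $\|x'-x\|>\lambda/G$. Hence step 2 succeeds at most $k=D^2G^2/\lambda^2+1$ times.

**Averaging the checkpoints.** Suppose that the procedure processes $m$ checkpoints $y_1,\dots,y_m$. Let
$$y=\sum_j\alpha_jy_j,\qquad\alpha_j=\frac{2^{j-1}}{2^m-1},$$
so that $\alpha_1\le\eta/2$.

If $R_i(y_j)>v$, then $i$ was outside $E$ when $y_j$ was recorded. This has three consequences:

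- $R_i(y_j)\le v+\lambda$, by step 2.
- $R_i(y_l)\le v-2\lambda$ for all $l<j$, by the earlier executions of step 3.
- $R_i(y_l)\le v$ for all $l>j$, because step 3 now adds $i$.

For $j\ge2$ we have $\alpha_j\lambda=\alpha_{j-1}\cdot2\lambda$, so the excess at $y_j$ is cancelled by the slack at $y_{j-1}$. By convexity, for the final set $E$,
$$R_i(y)\le v+\eta/2\ \text{ for all }i,\qquad R_i(y)\le v-2\lambda\ \text{ for }i\notin E.\tag{7}$$

**The mass of the tests.** Let the history consist of all test outcomes so far, together with the entire functions $R_i$ for $i\in E$. The history determines the next test. That test asks whether $R_i\in A$, for some $i\notin E$ and some set $A$ of functions.

Let $U_i$ be the union of the sets for which group $i$ has been tested. Given the history, the functions $R_i$ with $i\notin E$ are independent, with laws $\Pi_i(\cdot\mid U_i^c)$. This follows by induction, because each test inspects a single coordinate of a product measure.

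Define the *mass* of a test as $w=\Pi_i(A\setminus U_i)$, with $U_i$ taken before the test. Its conditional probability of success is
$$h=\frac{w}{1-\Pi_i(U_i)}\ge w.$$
The total mass so far is $W=\sum_i\Pi_i(U_i)$. Write $W=W_2+W_3$, according to the step in which each test was made.

Apply the first inequality of Lemma A.1 to the tests of step 2. At all times,
$$W_2\le2k+2\Gamma.\tag{8}$$

Call a test *light* if $\Pi_i(U_i)\le1/2$ before it. A light test has $h\le2w$. By the second inequality of Lemma A.1, at most $4W+\Gamma$ light tests have succeeded at any time. A group added by any other test has $\Pi_i(U_i)>1/2$, and there are at most $2W$ such groups. So, at all times,
$$|E|\le6W+\Gamma.\tag{9}$$
Both families of tests are selected predictably. Thus (8) and (9) hold together with probability at least $1-2e^{-\Gamma}$. We work on this event.

**Bounding $|E|$.** Put $\omega=\omega(3\lambda,\beta)$. We claim that each execution of step 3 adds mass at most $\omega$. As long as this has held, (8) and (4) give
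$$7W+\Gamma\le14k+15\Gamma+7m\omega\le\beta.\tag{10}$$

Consider the moment at which the next checkpoint $x$ is recorded. For every $i\notin E$, the set $\{R:R(x)>v+\lambda\}$ has just been tested, so it is contained in $U_i$. Each $i\in E$ contributes at most $1$ to $\mu_x$. Hence
$$\mu_x(v+\lambda)\le|E|+W\le7W+\Gamma\le\beta.$$
The same containment shows that the test of group $i$ in step 3 has mass at most $\Pi_i\{R:v-2\lambda<R(x)\le v+\lambda\}$. The total is at most
$$\mu_x(v-2\lambda)-\mu_x(v+\lambda)\le\omega.$$
The definition of $\omega$ is a deterministic statement about every point of $\Theta$, so it applies to the random point $x$. This proves the claim. By (9) and (10), the final set has $|E|\le\beta$.

**Choosing the level.** Take a union bound over the multiples $v$ of $\eta/2$ in $[0,1+\eta/2]$, of which there are at most $4/\eta$. With probability at least $1-\delta$, all these runs have $|E|\le\beta$.

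For (i), choose $v\in[\mathcal L^*,\mathcal L^*+\eta/2)$. Then $C_E$ always contains $\theta^*$, so there are $m$ checkpoints, and (7) gives the result.

For (ii), any single group suffices if $\mathcal L^*\le\eta$. Otherwise choose $v\in[\mathcal L^*-\eta,\mathcal L^*-\eta/2)$. Now (7) would give $\mathcal L(y)<\mathcal L^*$, which is impossible. So the procedure halts with $C_E=\emptyset$, and $\min_\theta\max_{i\in E}R_i(\theta)>v\ge\mathcal L^*-\eta$.

Finally, suppose that the prior is spread and $\lambda\le\sigma/(84m)$. By (3),
$$7m\,\omega(3\lambda,\beta)\le42m\kappa\lambda/\sigma+\beta/2,$$
so (5) implies (4). ∎

### A.4 Proof of Corollary 3.5

If $\beta_\star=K$, take $\theta=\theta^*$ in the definition of $H_\epsilon$. Otherwise set $\eta=\epsilon/2$, define $m$ as in Theorem 3.4, and let $\bar\lambda=\sigma/(84m)$. Consider the scales $\lambda_j=2^{-j}\bar\lambda$ for $0\le j\le m$.

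For each $j$, with probability at least $1-\delta/(m+1)$, the instance is $(\lambda_j,\beta_j)$-sparse at accuracy $\eta$, where
$$\beta_j=\tilde O(\beta_\star+\kappa\lambda_j/\sigma).$$
If $\beta_\star=n$, this follows from Proposition 3.1 at $\theta^*$. In the remaining case, apply (5) with
$$\lambda=\max\{\lambda_j,\lambda'\},\qquad\lambda'=\min\{\bar\lambda,(\sigma D^2G^2/\kappa)^{1/3}\}.$$
Both $D^2G^2/\lambda'^2$ and $\kappa\lambda'/\sigma$ are $\tilde O(\beta_\star)$, and sparsity is preserved when $\lambda$ decreases.

Let $\theta^{(j)}$ be the resulting hypotheses and $E_j$ their exceptional sets of groups. Let $\theta^\circ$ be the average of the $\theta^{(j)}$, and put $s_i=\mathcal L^*+\epsilon-R_i(\theta^\circ)$. By convexity, $s_i\ge\epsilon/2$ for all $i$, and $s_i\ge\epsilon/2+\lambda_j/(m+1)$ for $i\notin E_j$.

Classify each group by the first $j$, if any, with $i\notin E_j$. This gives
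$$H_\epsilon\le\frac{K(m+1)^2}{\bar\lambda^2}+\sum_{j=1}^m\frac{\beta_{j-1}}{\big(\epsilon/2+\lambda_j/(m+1)\big)^2}+\frac{4\beta_m}{\epsilon^2}.$$
Each denominator in the sum is at least $\max\{\epsilon^2/4,\ \epsilon\lambda_{j-1}/(m+1)\}$. Also $\lambda_m\le\epsilon$. Substituting the bounds on $\beta_j$ completes the proof. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Lemma B.1.** Let $(p,Q,q)$ be computed from $(g,a)$ by (6). Then:

(a) $Q\le\langle q,s\rangle\big(\sum_is_i^{-2}\big)^{1/2}$ for every positive vector $s$.

(b) $M_a(g)\le M_{a'}(g)+(a-a')Q$ for $0<a'\le a$.

(c) $M_a(g-he_i)\le M_a(g)-q_ih+3Qp_i^2h^2/a$ for $h\ge0$.

*Proof.* (a) By Hölder's inequality,
$$Q^{2/3}=\sum_iq_i^{2/3}\le\langle q,s\rangle^{2/3}\Big(\sum_is_i^{-2}\Big)^{1/3}.$$

(b) Definition (6) gives $M_a(g)=\langle q,g\rangle+aQ$. Part (a) with $s_i=M_{a'}(g)-g_i$ gives $\langle q,g\rangle+a'Q\le M_{a'}(g)$.

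(c) Let $\nu(h)=M_a(g-he_i)$ and $u_j=\nu-g_j+h\mathbb 1\{j=i\}$. Let $q_j\propto u_j^{-3}$ vary with $h$. Differentiating $\sum_ju_j^{-2}=a^{-2}$ twice gives $\nu'=-q_i$ and
$$\nu''=\frac{3q_i(1-q_i)^2}{u_i}+3q_i^2\sum_{j\ne i}\frac{q_j}{u_j}\le\frac{6q_i}{u_i}.$$
The inequality uses $q_i\le\min\{1,(u_j/u_i)^3\}\le u_j/u_i$. As $h$ grows, $u_i$ increases and every other $u_j$ decreases. So $q_i/u_i$ is at most its value at $h=0$, which is $Qp_i^2/a$. Taylor's theorem gives the claim. ∎

Fix a phase. Let $\pi$ and $\pi'$ be the allocations at its start and end. Let $\theta^\circ$ attain $H_\epsilon$. Write $S=\sum_tQ_t\ge T$ and $\Phi_t=M_{a_t}(g_t)$, so that $\Phi_0=0$.

**The potential.** We have $M_a(g+\mathbf 1)=M_a(g)+1$ and $\hat h_{t,i}\le3/p_{t,i}$. Parts (b) and (c) of Lemma B.1 give
$$\Phi_t-\Phi_{t-1}\le1-\langle q_t,\hat h_t\rangle+\Big(\frac{27}a+\frac{3a}T\Big)Q_t\le1-\langle q_t,\hat h_t\rangle+21\rho Q_t.$$

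**Concentration.** Each of the following $K+3$ inequalities fails with probability at most $e^{-\Lambda}$.

First, $X_t=\langle q_t,\hat h_t\rangle$ is nonnegative, with conditional mean $1-\langle q_t,R(\theta_t)\rangle$. Its conditional second moment is at most $3Q_t^2\sum_ip_{t,i}^2\le3Q_t$. The bound $e^{-x}\le1-x+x^2/2$, applied to $x=\rho X_t$, and Markov's inequality give
$$\sum_t(1-X_t)\le\sum_t\langle q_t,R(\theta_t)\rangle+\tfrac32\rho S+\Lambda/\rho.$$
Here $\Lambda/\rho=\rho T\le\rho S$.

Second, projected gradient descent has regret at most $DG\sqrt T$ on the losses $\ell(\cdot,z_t)$. By the Azuma–Hoeffding inequality, for each $\theta\in\{\theta^*,\theta^\circ\}$,
$$\sum_t\langle q_t,R(\theta_t)-R(\theta)\rangle\le DG\sqrt T+\sqrt{2T\Lambda}\le DG\sqrt T+\tfrac32\rho S.$$

Third, fix $i$ and let $b=3/(\pi_i+1/K)$. Both $\hat h_{t,i}$ and its conditional second moment are at most $b$. Also $b\Lambda\le3T$, because $T\ge K\Lambda$. Freedman's inequality [6] gives
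$$\sum_t\big(\hat h_{t,i}-1+R_i(\theta_t)\big)\le\sqrt{2Tb\Lambda}+\tfrac23b\Lambda\le(\sqrt6+2)\sqrt{T\Lambda/\pi_i}\le a/\sqrt{\pi_i}.$$

**Combining the phases.** We have
$$-a/\sqrt{\pi_i}+\sum_t(1-\hat h_{t,i})=g_{T,i}=\Phi_T-4a/\sqrt{\pi'_i}.$$
Together with the preceding bounds, this yields, for every $i$ and both comparators $\theta$,
$$\sum_tR_i(\theta_t)\le\sum_t\langle q_t,R(\theta)\rangle+25\rho S+DG\sqrt T+\frac{2a}{\sqrt{\pi_i}}-\frac{4a}{\sqrt{\pi_i'}}.$$
Average over the phases with the weights of step 3. These weights double, so the last two terms telescope to at most $2a\sqrt K/((2^J-1)T)\le10\rho$. Convexity and $\bar Q\ge1$ give
$$\mathcal L(\bar\theta)\le\langle\bar q,R(\theta)\rangle+\mathcal E\qquad\text{for }\theta\in\{\theta^*,\theta^\circ\}.\tag{11}$$

**Correctness and stopping.** We always have $\bar Q\le\sqrt K$ and $DG/\sqrt T\le\epsilon/2$. So the algorithm tries at most $2\log_2(70/\epsilon)+2\le16/\epsilon$ values of $T$. By the choice of $\Lambda$, inequality (11) holds for all of them with probability at least $1-\delta$. Taking $\theta=\theta^*$ shows that the output is $\epsilon$-optimal.

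Now let $s_i=\mathcal L^*+\epsilon-R_i(\theta^\circ)$. Since $\mathcal L(\bar\theta)\ge\mathcal L^*$, inequality (11) gives $\langle\bar q,s\rangle\le\epsilon+\mathcal E$. Averaging Lemma B.1(a) over the rounds gives $\bar Q\le\sqrt{H_\epsilon}\,\langle\bar q,s\rangle$. Therefore
$$\mathcal E\le35\rho\sqrt{H_\epsilon}\,(\epsilon+\mathcal E)+\epsilon/2.$$
Once $T\ge140^2\Lambda H_\epsilon$, the factor $35\rho\sqrt{H_\epsilon}$ is at most $1/4$, so $\mathcal E\le\epsilon$ and the algorithm stops. Each run draws $2JT$ samples, and $H_\epsilon\ge K/4$. Summing over the doublings proves the lemma. ∎

### B.2 Proof of Theorem 4.3

Rescale so that the Lipschitz constant is $1$ and the norm bound is $DG$. Stop the learner after $N$ samples. It suffices to prove each term separately.

Let $\gamma=\kappa/K$ and $x(u)=\sigma\ln(1+u/\gamma)$. Let $F$ be the law on $[-x(1),0]$ defined by
$$\Pr(b\ge-x(u))=u,\qquad 0\le u\le1.$$
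Writing $\bar F$ for its upper tail, its density is
$$f(b)=\gamma e^{-b/\sigma}/\sigma=(\bar F(b)+\gamma)/\sigma.$$
Hence fixed risks plus independent shifts $b_i\sim F$ satisfy (2). Note that $\sigma\ln2\le x(1)\le c$.

**The term $\min\{n,D^2G^2\}/\epsilon^2$.** This is the classical bound for a single distribution. Let $d=\lfloor\min\{n,D^2G^2\}\rfloor$, let $\Theta=[-\frac14,\frac14]^d$, and fix $\xi\in\{\pm1\}^d$. Group $i$ returns $(j,y,b_i)$, where $j$ is uniform in $[d]$ and $y\in\{\pm1\}$ has mean $40\epsilon\xi_j$. The loss is $\frac12-y\theta_j+b_i$.

The signs of an $\epsilon$-optimal $\theta$ differ from $\xi$ in at most $d/10$ places. So the learner makes at most $0.11d$ sign errors in expectation. Flipping one sign changes the law of the transcript by $O(N\epsilon^2/d)$ in KL divergence. Assouad's lemma gives $N=\Omega(d/\epsilon^2)$.

In particular, we may ignore any term below that is $O(1/\epsilon^2)$.

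**Block instances.** Partition the groups into $k$ blocks, and let
$$\Theta=\Big\{\theta\in[-w,w]^k:\sum_j\theta_j=0\Big\},\qquad w\le\tfrac14.$$
This set has dimension $k-1$ and norm at most $w\sqrt k$. A group $i$ in block $j$ returns $(j,y)$, where $y\sim\mathrm{Bernoulli}(\frac12+2b_i)$ and $|b_i|\le\frac18$. The loss is $\frac14+\theta_j+\frac y2$, so $R_i(\theta)=\frac12+\theta_j+b_i$.

Let $B_j$ be the largest shift in block $j$, and let $\bar B$ be the mean of the $B_j$. If all $B_j$ lie in an interval of length $w$, then $\mathcal L^*=\frac12+\bar B$. For an $\epsilon$-optimal $\theta$, the numbers $\theta_j+B_j-\bar B$ are then at most $\epsilon$ and sum to zero. Thus
$$\sum_j|\theta_j+B_j-\bar B|\le2k\epsilon.\tag{12}$$

Let $P$ be the law of the transcript on one instance. Let $P_1,\dots,P_r$ be its laws on $r$ alternatives, each of which changes the shift of a different single group by at most $\Delta$. One sample from the changed group has KL divergence at most $22\Delta^2$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give
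$$\sum_{l=1}^r\mathrm{TV}(P,P_l)\le\sqrt{11N\Delta^2r}.\tag{13}$$

**The terms $K/\sigma^2$ and $\kappa/(\sigma\epsilon)$.** Take $k=2$ and $w=\frac14$, with group 1 alone in the first block. Fix $u\le1$ with $uK\ge16$, and put
$$\bar r=u(K-1),\qquad\Delta=x(u)+9\epsilon,\qquad p=\frac1{3\bar r}.$$
Draw $c_i\sim F$ independently. Call $i\ge2$ a *candidate* if $c_i\ge-x(u)$. Independently for each candidate, set $b_i=c_i+\Delta$ with probability $p$. In all other cases set $b_i=c_i$.

Raised shifts lie in $[9\epsilon,\Delta]$, where the density is at most $p(u+\gamma)/\sigma\le\gamma/\sigma$. On $[-x(1),0]$, the density has not increased and the tail has not decreased. So (2) still holds.

By Chebyshev's inequality, the number $r$ of candidates lies in $[\bar r/2,3\bar r/2]$ with probability at least $1/2$. Condition on such a vector $(c_i)$. No candidate is raised with probability at least $1/2$, and then $B_2\le0$. Each given candidate is the only one raised with probability at least $1/(12r)$, and then $B_2\ge9\epsilon$.

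By (12), no hypothesis is $\epsilon$-optimal in both situations. So the failure probabilities under $P$ (none raised) and $P_l$ (only $l$ raised) sum to at least $1-\mathrm{TV}(P,P_l)$. By (13), the overall failure probability is at least
$$\tfrac1{24}\Big(1-\sqrt{22N\Delta^2/\bar r}\Big).$$
Hence $N=\Omega(uK/\Delta^2)$.

The choice $u=1$ gives $\Omega(K/(\sigma\ln K)^2)$. The choice $u=\gamma\epsilon/\sigma$ has $\Delta\le10\epsilon$ and gives $\Omega(\kappa/(\sigma\epsilon))$. If either choice has $uK<16$, the corresponding term is $O(1/\epsilon^2)$.

**The term $\beta_\star/\epsilon^2$.** Let $k=2\lfloor c'\beta_\star/\ln^2K\rfloor$ for a small universal $c'$. We may assume that $k\ge2$ and $k\ge6400\kappa\epsilon/\sigma$, since otherwise an earlier term dominates.

Use $k$ blocks whose sizes lie in $[K/(2k),2K/k]$, and draw all $b_i\sim F$ independently. Set
$$w=x\big(\min\{1,\ 2k\ln(100k)/K\}\big)\le\sigma\min\{\ln(1+K),\ 2k\ln(100k)/\kappa\}.$$
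For small $c'$, definition (1) ensures that $k\le\min\{K,n\}$ and $w\sqrt k\le DG$. Each $B_j$ is below $-w$ with probability at most $1/(100k)$. So the learner's output satisfies (12) with probability at least $0.98$.

Choose $\Delta\in[200\epsilon,400\epsilon]$ so that the support of $F$ divides into cells of length $2\Delta$. Write $b_i=c_i+\Delta\xi_i$, where $\xi_i\in\{0,1\}$ indicates the upper half of the cell. The density is exponential, so $\xi_i$ is independent of $c_i$. Moreover,
$$\Pr(\xi_i=1)=\frac1{1+e^{\Delta/\sigma}}\in\Big[\frac13,\frac12\Big].$$

Call a block *clear* if its largest $c_i$ exceeds all others in the block by more than $\Delta$. In a clear block, $B_j=c_i+\Delta\xi_i$ for this leading group $i$.

If a block of size $t\ge2$ is not clear, its two largest shifts are within $2\Delta$. Let $B'$ be the maximum of $t-1$ draws from $F$, so that $\mathbb E\bar F(B')=1/t$. Since $f$ decreases on its support, the probability that the block is not clear is at most
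$$2\Delta t\,\mathbb Ef(B')=\frac{2\Delta(1+t\gamma)}\sigma\le\frac{2\Delta(1+2\kappa/k)}\sigma\le\frac12.$$
So the number $r$ of clear odd-numbered blocks has $\mathbb Er\ge k/4$.

Condition on all $c_i$, and on all bits except those of the $r$ leaders of these blocks. Given the other bits, any guess of one hidden bit errs with probability at least $(1-\mathrm{TV})/3$, where $\mathrm{TV}$ is the distance between the two laws of the transcript. Sum over the hidden bits, apply (13), and remove the conditioning. Every rule makes at least
$$\frac k{12}-\frac13\sqrt{11N\Delta^2k}$$
errors in expectation.

Now estimate $B_j$, for odd $j$, by $B_{j+1}+\theta_{j+1}-\theta_j$, where $\theta$ is the learner's output. Round to the nearer of the two possible values. When (12) holds, this rule makes at most $4k\epsilon/\Delta\le k/50$ errors. Otherwise it makes at most $k/2$. Its expected number of errors is therefore at most $0.03k$.

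Comparing the two bounds gives $N=\Omega(k/\epsilon^2)=\Omega\big(\beta_\star/(\epsilon^2\ln^2K)\big)$. ∎
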